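# Quantile correlation curve: which shapes can occur?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantile correlation $\rho_\tau$ of Choi and Shin is built from the two $\tau$-quantile regression slopes of a pair $(X,Y)$, and its graph over $\tau$ is read as a profile of tail dependence. We show that every Lipschitz function $r:[0,1]\to(-1,1)$ is such a graph, for an exchangeable distribution with a positive density on a convex polygon. If $r(0)$ and $r(1)$ are positive, both tail dependence coefficients can be prescribed at the same time. The Lipschitz condition is sharp: every weaker concave modulus of continuity admits a function that is not the graph of any integrable distribution with unique regression lines. This follows from a differentiation theorem. For every integrable pair, the quantile regression slope of $Y$ on $X$ is differentiable outside a set of levels of measure at most $P(X=EX)$.

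## 1. Introduction

One correlation coefficient cannot show how association changes between the center of a distribution and its tails. Choi and Shin (2018) started from the fact that Pearson's coefficient is the signed geometric mean of two least squares slopes, and substituted quantile regression slopes. This gives a coefficient $\rho_\tau$ for each level $\tau$. They interpret the shape of $\tau\mapsto\rho_\tau$ in terms of tail dependence, and they test for flatness and symmetry. Their estimated curve is U-shaped for birth weights and roughly decreasing for stock returns.

This use of the curve raises two questions. Which curves can occur, and what does a curve imply about the joint tails? Choi and Shin (2018, Theorems 2.5, 2.6) give conditions for $|\rho_\tau|\le1$ and for a constant curve. They also compute several curves numerically. One of these, for a bivariate $t$ distribution, appears flat although that distribution is tail dependent. We know of no earlier result on the class of all possible curves.

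We construct a distribution for every Lipschitz curve $r:[0,1]\to(-1,1)$, matching it exactly at all levels. When the curve is positive at both ends, the lower and upper tail dependence coefficients can be any two numbers in $[0,1]$. For such curves, even complete knowledge of $\tau\mapsto\rho_\tau$ gives no bound on either coefficient and does not tell which is larger.

Continuity alone is not enough. We prove that quantile regression slopes have a regularity that holds without any density or model assumption. We use it to show that Lipschitz continuity is the weakest modulus of continuity under which all curves occur.

Several of our tools have precedents. The optimality condition below is the population form of the regression rank scores of Gutenbrunner and Jurečková (1992). Carlier et al. (2017) study the related representation $Y=\alpha(U)+\beta(U)X$ with $X$ mean independent of $U$. It makes one slope function easy to prescribe; our difficulty is that a single distribution must serve both regressions. Bassett and Koenker (1982) showed that the fitted quantile at the mean of the regressor is monotone in $\tau$. We prove a companion result for every window centered at the mean. Angrist et al. (2006) obtain differentiability of misspecified coefficients from a regular conditional density and a nonsingular Jacobian. Our almost everywhere result needs neither.

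Section 2 states the realization theorem and its consequences. Section 3 gives the differentiation theorem and the threshold. Section 4 concludes, and the Appendix contains the proofs.

## 2. Quantile correlation curve

### 2.1. Definition and properties

Throughout, $X$ and $Y$ are integrable and nonconstant. Put $l_\tau(e)=e(\tau-I(e<0))$. A *$\tau$-regression line* of $Y$ on $X$ is an affine function
$$h_\tau(x)=\alpha_{2.1}(\tau)+\beta_{2.1}(\tau)x$$
that minimizes $E[l_\tau(Y-h(X))]$ over all affine $h$. Interchanging the variables gives the slope $\beta_{1.2}(\tau)$. As in Choi and Shin (2018), the true conditional quantiles need not be linear.

**Definition 2.1.** *Suppose that both regression lines are unique for every $\tau\in(0,1)$. The quantile correlation curve of $(X,Y)$ is*
$$\rho_\tau=\operatorname{sign}(\beta_{2.1}(\tau))\sqrt{\max\{\beta_{2.1}(\tau)\beta_{1.2}(\tau),0\}},\qquad 0<\tau<1.$$

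The maximum with zero is the convention that Choi and Shin use for the sample coefficient. With it, we need no assumption on the signs of the slopes. The next lemma is standard, and we prove it for completeness.

**Lemma 2.2.** *An affine function $h$ is a $\tau$-regression line of $Y$ on $X$ if and only if some random variable $\phi$ satisfies*
$$I(Y<h(X))\le\phi\le I(Y\le h(X)),\qquad E\phi=\tau,\qquad E[X\phi]=\tau EX. \tag{1}$$
*The line is unique if $(X,Y)$ has a density that is positive on an open convex set and zero outside it.*

We call $\phi$ a *score* of the line. For continuous marginal distribution functions $F_X,F_Y$, the tail dependence coefficients are
$$\lambda_L=\lim_{u\downarrow0}P(F_Y(Y)\le u\mid F_X(X)\le u),\qquad \lambda_U=\lim_{u\uparrow1}P(F_Y(Y)>u\mid F_X(X)>u).$$
Our main result is the following.

**Theorem 2.3.** *Let $r:[0,1]\to(-1,1)$ be Lipschitz. There is an exchangeable pair $(X,Y)$, with a density that is positive inside a bounded convex polygon and zero outside it, such that*
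$$\beta_{2.1}(\tau)=\beta_{1.2}(\tau)=\rho_\tau=r(\tau)\qquad\text{for all }\tau\in(0,1).$$
*If $r(0)>0$, then $\lambda_L$ can be given any value in $[0,1]$. If $r(1)>0$, the same holds for $\lambda_U$. If both are positive, the two values can be chosen independently.*

The proof starts from a distribution on the two diagonals $y=\pm x$. We draw lines with the required slopes and let their intercepts grow so fast that no point near the diagonals lies on two of them. The masses on the two diagonals can then be balanced to satisfy (1). Spreading these masses into a density creates a small error, which we remove exactly by solving a linear integral equation. The same correction absorbs two small components that determine the tails.

### 2.2. Tail dependence

Choi and Shin measure tail dependent correlation by $\rho_\tau^D=\rho_\tau-\rho_{0.5}$ and tail asymmetry by $\rho_\tau^A=\rho_\tau-\rho_{1-\tau}$. Theorem 2.3 gives the following examples.

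**Example 2.1 (A flat curve).** Take $r\equiv1/2$, $\lambda_L=1$ and $\lambda_U=0$. The curve is that of a bivariate normal distribution, and $\rho_\tau^D=\rho_\tau^A=0$ at all levels. Yet the two tail dependence coefficients are as far apart as possible.

**Example 2.2 (A reversed ordering).** Take $r(\tau)=0.9-0.8\tau$, $\lambda_L=0$ and $\lambda_U=1$. Then $\rho_\tau^A>0$ for every $\tau<1/2$, although only the upper tail is dependent.

**Example 2.3 (A U-shaped curve).** Take $r(\tau)=0.1+0.8(2\tau-1)^2$ and $\lambda_L=\lambda_U=0$. Then $\rho_\tau^D>0$ for every $\tau\ne1/2$, although neither tail is dependent.

For bounded distributions, a sign condition at the endpoints is necessary.

**Proposition 2.4.** *Let $(X,Y)$ be bounded, with continuous marginals and unique regression lines. If $\lambda_U>0$, then $\liminf_{\tau\uparrow1}\rho_\tau\ge0$. If $\lambda_L>0$, then $\liminf_{\tau\downarrow0}\rho_\tau\ge0$.*

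## 3. Regularity theory

### 3.1. Differentiability of the slopes

Uniqueness is not assumed in this subsection. For each $\tau$, choose any regression line $h_\tau$ of $Y$ on $X$ and any score $\phi_\tau$. For $w>0$, put
$$\mu(\tau)=h_\tau(EX),\qquad \Psi_w(\tau)=E[\phi_\tau I(|X-EX|\le w)].$$
When there is a density, $\Psi_w(\tau)$ is the probability below the line within a window centered at $EX$. Regression lines may cross inside this window. The next lemma shows that this probability nevertheless cannot decrease.

**Lemma 3.1.** *The function $\mu$ is nondecreasing. Let $u<v$ be levels with $h_u\ne h_v$, and put*
$$a=\mu(v)-\mu(u),\qquad b=|\beta_{2.1}(v)-\beta_{2.1}(u)|.$$
*Then $\Psi_w(v)\ge\Psi_w(u)$. If also $a\le wb$, then*
$$\Psi_w(v)-\Psi_w(u)\ge\frac{wb}{a+wb}\,(v-u). \tag{2}$$

Thus a rapid change of slope uses up probability near $x=EX$, and the supply of such probability is limited. Write $|E|$ for the outer Lebesgue measure of a set of levels.

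**Theorem 3.2.** *For every integrable pair and every choice of regression lines, the following hold.*

*(i) We have*
$$|\{\tau:\beta_{2.1}\text{ has no finite derivative at }\tau\}|\le P(X=EX).$$

*(ii) If $Y$ takes values in an interval of length $R$, then for all $M,w>0$,*
$$\left|\left\{\tau:\limsup_{\tau'\to\tau}\frac{|\beta_{2.1}(\tau')-\beta_{2.1}(\tau)|}{|\tau'-\tau|}>M\right\}\right|\le2P(|X-EX|\le w)+\frac{R}{Mw}.$$

For uniform marginals on $[0,1]$, the choice $w=1/(2\sqrt M)$ gives the bound $4/\sqrt M$ in (ii). Hence a zigzag with slopes $\pm17$ is not the curve of any exchangeable copula, however small its amplitude. Part (ii) excludes sufficiently steep zigzags for any other fixed bounded continuous marginal as well. The marginal distribution in Theorem 2.3 must therefore depend on $r$.

The bound in (i) is attained.

**Example 3.1 (A prescribed slope).** Let $b:[0,1]\to\mathbb R$ be continuous, and differentiable on a set of positive measure. Define the lower semicontinuous function
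$$j(u)=\sup_{\tau\ne u}\frac{|b(\tau)-b(u)|}{|\tau-u|}\in[0,\infty].$$
Let $U$ and $V$ be independent and uniform on $(0,1)$ and $(-1,1)$, respectively. Put
$$X=\frac{V}{1+j(U)},\qquad Y=U+b(U)X,$$
with $X=0$ when $j(U)=\infty$. Then $E[X\mid U]=0$, and $\tau+b(\tau)X-Y$ has the sign of $\tau-U$. By Lemma 2.2, $\tau+b(\tau)x$ is a $\tau$-regression line for every $\tau$, though possibly not the only one. By Stepanov's theorem, stated in the Appendix, $P(X=0)=|\{j=\infty\}|$ equals the measure of the set where $b$ is not differentiable.

Together with Theorem 3.2, this gives an exact description for one slope. A continuous function on $[0,1]$ is a choice of regression slopes for some integrable pair with atomless $X$ if and only if it is differentiable almost everywhere.

### 3.2. The Lipschitz threshold

For atomless marginals, Theorem 3.2 makes $\beta_{2.1}\beta_{1.2}$ differentiable almost everywhere. This already excludes every positive, nowhere differentiable curve. By using sign changes, we can also rule out distributions with atoms.

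**Theorem 3.3.** *Let $\omega:[0,1]\to[0,\infty)$ be continuous, nondecreasing and concave, with $\omega(0)=0$. The following are equivalent.*

*(i) Every $r:[0,1]\to(-1,1)$ with $|r(\tau)-r(\tau')|\le\omega(|\tau-\tau'|)$ is, on $(0,1)$, the quantile correlation curve of an integrable pair with unique regression lines.*

*(ii) $\omega(t)=O(t)$ as $t\downarrow0$.*

In particular, Theorem 2.3 fails for every Hölder exponent below one, even if exchangeability, boundedness and the density are all given up.

## 4. Conclusion

Every Lipschitz function $r:[0,1]\to(-1,1)$ is a quantile correlation curve, and no weaker concave modulus of continuity has this property. If such a curve is positive at both ends, it is compatible with every pair of tail dependence coefficients. The curve still describes how the best linear quantile fits change with the level. Conclusions about the tail dependence coefficients need further assumptions.

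We have not characterized the individual non-Lipschitz curves that occur, or the curves that leave $(-1,1)$. The possible tail dependence coefficients at an endpoint where $r=0$ are also not determined here.

## Appendix - proofs

We use three classical results.

- *Lebesgue's theorem.* A nondecreasing function has a finite derivative almost everywhere, and the integral of the derivative is at most the total increase.
- *Vitali's theorem.* Suppose that each point of $E\subset(0,1)$ lies in arbitrarily short members of a family of nondegenerate closed intervals. Then, for every $\varepsilon>0$, finitely many disjoint members have total length at least $|E|-\varepsilon$.
- *Stepanov's theorem* (Federer, 1969, 3.1.9). Any real function $f$ is differentiable at almost every point $x$ at which $\limsup_{y\to x}|f(y)-f(x)|/|y-x|<\infty$.

**Proof of Lemma 2.2.** Call $\phi$ admissible if it satisfies the first condition in (1). Since $l_\tau(e)=\max_{0\le p\le1}(\tau-p)e$, every admissible $\phi$ and affine $k$ satisfy
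$$l_\tau(Y-h(X)-k(X))\ge l_\tau(Y-h(X))+(\phi-\tau)k(X).$$
Taking expectations proves that (1) is sufficient.

Conversely, by dominated convergence, the one-sided derivative of the expected loss in the direction $k$ is $\max_\phi E[(\phi-\tau)k(X)]$, with $\phi$ ranging over the admissible variables. This is the support function of the compact convex set $\{E[(\phi-\tau)(1,X)]\}$. At a minimizer it is nonnegative, so the set contains zero. This gives (1).

The displayed inequality is strict when $Y$ lies strictly between $h(X)$ and $h(X)+k(X)$. Under the density assumption, a regression line meets the open convex set, because it has positive probability on both sides. The event of strict inequality then has positive probability for every $k\ne0$. This proves uniqueness. $\Box$

**Proof of Theorem 2.3.**

*Step 1: the lines.* Put $c_0=\frac12\int_0^1(1+r)$ and change the level parameter to
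$$s=-1+c_0^{-1}\int_0^\tau(1+r)\in[-1,1].$$
Write $b(s)=r(\tau(s))$. Then $d\tau/ds=c_0/(1+b(s))$. The function $b$ has a Lipschitz constant $\Lambda$, and $|b|\le b_*$ for some $b_*<1$. Choose $A$ so large that
$$\frac{(1-b_*)A}{3}-\frac{4\Lambda}{1-b_*}\ge1.$$
Define
$$q(s)=\sinh(As),\qquad g_s(x)=q(s)+b(s)(x+q(s)),\qquad G=\{(x,y):\big||x|-|y|\big|<1\}.$$

Suppose that $(x,y)\in G$ and $y=g_s(x)$. Then $|x|-1\le2|q(s)|+b_*|x|$, so
$$|x+q(s)|\le\frac{4\cosh(As)}{1-b_*}.$$
Within distance $1/A$ of $s$ we have $q'\ge A\cosh(As)/3$. Hence, for $0<|s'-s|\le1/A$,
$$\frac{g_{s'}(x)-g_s(x)}{s'-s}=(1+b(s'))\frac{q(s')-q(s)}{s'-s}+\frac{b(s')-b(s)}{s'-s}(x+q(s))\ge1. \tag{3}$$
This applies at every zero of the continuous function $s'\mapsto g_{s'}(x)-y$. The function therefore crosses upward at every zero, and so has only one. Thus
$$g_{s'}(x)-y\ \text{ has the sign of }\ s'-s\qquad\text{for all }s'\in[-1,1]. \tag{4}$$

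Let $\Gamma(s,t)=(x,y)$ be the solution of $y=g_s(x)$, $x=g_t(y)$. It is unique and Lipschitz in $(s,t)$, since $b_*<1$. Interchanging $s$ and $t$ interchanges $x$ and $y$. With $d=q(1+b)/(1-b)$, we have
$$\Gamma(s,s)=(d(s),d(s)),\qquad\Gamma(s,-s)=(-q(s),q(s)).$$
Let $D(s,t)$ be the value of $y-x$ at $\Gamma(s,t)$. It is antisymmetric, and $D(s,-s)=2q(s)$. From $g_s(x)=d(s)+b(s)(x-d(s))$ we get
$$D(s,t)=\frac{(1-b(s))(1-b(t))}{1-b(s)b(t)}\,(d(s)-d(t)).$$
Applying (3) at $x=y=d(s)$ shows that the difference quotients of $d$ are at least $1/2$. Hence $D(s,t)/(s-t)$ lies between two positive constants.

Choose $\eta\in(0,1/2)$ so that $\Gamma$ maps
$$S=\{(s,t)\in[-1,1]^2:\ |s-t|\le\eta\ \text{ or }\ |s+t|\le\eta\}$$
into $G$. For nearby points $(s,t),(s',t')$ of $S$ with images $(x,y),(x',y')$, inequality (3) gives
$$|s-s'|\le|g_{s'}(x)-y|\le|x-x'|+|y-y'|,$$
and likewise for $|t-t'|$. So $\Gamma$ has locally a Lipschitz inverse on $S$, and it maps absolutely continuous measures on $S$ to absolutely continuous measures. By (4), $\Gamma(S)$ lies in the bounded convex polygon
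$$Q=\{(x,y):\ g_{-1}(x)\le y\le g_1(x),\ \ g_{-1}(y)\le x\le g_1(y)\}.$$

*Step 2: reduction to a linear equation.* Let $\mathcal B$ be the Banach space of pairs $(m,e)$ in $L^\infty[-1,1]^2$ with $\int e=0$. For a bounded symmetric function $c$ vanishing outside $S$, define
$$Tc(s)=\left(\int c(s,t)\,dt,\ \int D(s,t)c(s,t)\,dt\right).$$
By antisymmetry of $D$, we have $Tc\in\mathcal B$.

Call $f\ge0$ a *background* if it is a symmetric integrable Borel function that vanishes outside $Q$, is bounded on each vertical line, and satisfies $\sup_s\int f(x,g_s(x))\,dx<\infty$. For continuous $\varphi$, the substitution $y=g_u(x)$ gives
$$\iint_{y\le g_s(x)}\varphi f\,dx\,dy=\int_{-1}^s\int(\varphi f)(x,g_u(x))\,\partial_ug_u(x)\,dx\,du. \tag{5}$$
This substitution needs only that $u\mapsto g_u(x)$ be Lipschitz; it need not be monotone. Define
$$T_0f(s)=\int(1,\ g_s(x)-x)\,f(x,g_s(x))\,\partial_sg_s(x)\,dx.$$
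This is bounded. Taking $s=1$ and $\varphi=y-x$ in (5), and using the symmetry of $f$, shows that $T_0f\in\mathcal B$.

Suppose that $c\ge0$ and a background $f$ satisfy
$$Tc+T_0f=\xi,\qquad\text{where }\ \xi=\left(\frac1{1+b},\ q\right)\in\mathcal B. \tag{6}$$
Let $P$ be $c_0$ times the sum of $f\,dx\,dy$ and the image of $c\,ds\,dt$ under $\Gamma$. This measure is exchangeable and absolutely continuous. By (4) and (5),
$$\int_{y\le g_s(x)}\varphi\,dP=c_0\int_{-1}^s\nu_u(\varphi)\,du,$$
where $\nu_u$ is a signed measure carried by the line $y=g_u(x)$. Equation (6) says that, for almost every $u$,
$$\nu_u(1)=\frac1{1+b(u)},\qquad\nu_u(y-x)=q(u).$$
On that line, $y-x=(1+b(u))q(u)-(1-b(u))x$. It follows that $\nu_u(x)=0$, and so
$$P(Y\le g_s(X))=\tau(s),\qquad E[XI(Y\le g_s(X))]=0\qquad\text{for all }s.$$
Taking $s=1$ shows that $P$ is a probability measure with $EX=0$. By Lemma 2.2, $g_s$ is a $\tau(s)$-regression line of $Y$ on $X$ for $-1<s<1$. By exchangeability, it is also one of $X$ on $Y$. It remains to solve (6) with a suitable background.

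*Step 3: an approximate solution.* Put
$$B=\{(s,t)\in[-1,1]^2:\ |s-t|<\eta,\ |s+t|<2-\eta/2\},\qquad \kappa(s,t)=I_B(s,t)\frac{s-t}{D(s,t)}.$$
The function $\kappa$ is symmetric, nonnegative and bounded. Write $T\kappa=(m_1,e_1)$. Both components are continuous by dominated convergence. The function $e_1(s)=\int I_B(s,t)(s-t)\,dt$ is odd and vanishes for $|s|\le1-\eta$. Thus $e_1/q$ extends to a continuous even function.

Since $1/(1+b)>1/2$, we can fix $\varepsilon>0$ so small that
$$p_1=\frac12\left(1-\varepsilon\frac{e_1}{q}\right),\qquad p_2=\frac1{1+b}-p_1-\varepsilon m_1$$
are both positive on $[-1,1]$.

Divide $[-1,1]$ into $3n$ equal intervals, grouped in consecutive triples. Put $k_n(s,t)=3n/4$ if $s$ and $t$ lie in different intervals of the same triple, and $k_n(s,t)=0$ otherwise. Up to null sets,
$$\int k_n(s,t)\,dt=1,\qquad k_n(s,t)=k_n(t,s)=k_n(-s,-t).$$
Also, $k_n$ vanishes for $|s-t|>2/n$ and near the corners $\pm(1,1)$. For $n>2/\eta$, define
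$$c_n(s,t)=\varepsilon\kappa(s,t)+k_n(s,-t)\frac{p_1(s)+p_1(t)}2+k_n(s,t)\frac{p_2(s)+p_2(t)}2.$$
This function is symmetric and supported in $S$. Since $p_1$ is even, uniform continuity gives
$$Tc_n\longrightarrow(\varepsilon m_1+p_1+p_2,\ \varepsilon e_1+2qp_1)=\xi\qquad\text{in }\mathcal B. \tag{7}$$
With $\varepsilon_0=\min(\varepsilon,\min p_2)>0$, we also have
$$c_n\ge\varepsilon_0(\kappa+k_n). \tag{8}$$

*Step 4: exact correction.* In this step, $C$ denotes constants independent of $n$.

We first correct the first component of $T$. Let $K_n$ be the integral operator with kernel $k_n$. It maps into the step functions of the partition, on which it is diagonalizable with eigenvalues $1$ and $-1/2$. Hence $K_n^3=(K_n^2+K_n)/2$. For $m\in L^\infty$, the function
$$z=m-\tfrac32K_nm+K_n^2m$$
therefore solves $z+K_nz=m$. Put $U_nm=k_n(s,t)(z(s)+z(t))$. Then $|U_nm|\le7\|m\|_\infty k_n$, and the first component of $TU_nm$ is $m$. Its second component has norm at most $C\|m\|_\infty/n$, because $|D|\le C/n$ where $k_n\ne0$.

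For the second component, consider the operator
$$Lz(s)=\int I_B(s,t)|s-t|\,(z(s)-z(t))\,dt=a(s)z(s)-Hz(s)$$
on $L^2[-1,1]$. Here $a(s)=\int I_B(s,t)|s-t|\,dt$ is continuous and positive on $[-1,1]$, and $H$ has a bounded symmetric kernel. So $L$ is a self-adjoint Fredholm operator, and
$$\langle Lz,z\rangle=\tfrac12\iint_B|s-t|\,(z(s)-z(t))^2\,ds\,dt.$$
The set $B$ contains a neighborhood of $(s,s)$ whenever $|s|<1-\eta/4$. For every other $s$, it contains $(s,t)$ for an interval of values $t$ in this central range. The kernel of $L$ therefore consists of the constants.

By the Fredholm alternative, for each bounded $e$ with $\int e=0$ there is a solution of $Lz=e$, linear in $e$, with $\|z\|_2\le C\|e\|_2$. The identity $z=(e+Hz)/a$ then gives $\|z\|_\infty\le C\|e\|_\infty$. Put
$$Fe=I_B(s,t)\,|s-t|\,\frac{z(s)-z(t)}{D(s,t)}.$$
This function is symmetric and satisfies $|Fe|\le C\|e\|_\infty\kappa$. Moreover $TFe=(Ne,e)$ for a bounded linear operator $N$ that does not depend on $n$.

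Now set $W_n(m,e)=U_n(m-Ne)+Fe$. The operator $TW_n$ on $\mathcal B$ differs from the identity by at most $C/n$ in norm. For large $n$, the operator $V_n=W_n(TW_n)^{-1}$ is thus defined, and
$$TV_n\zeta=\zeta,\qquad|V_n\zeta|\le C\|\zeta\|(\kappa+k_n)\qquad\text{for all }\zeta\in\mathcal B.$$
By (8), there is a $\delta>0$, independent of $n$, such that $c_n+V_n\zeta\ge0$ whenever $\|\zeta\|\le\delta$.

Using (7), fix a large $n$ with $\|\xi-Tc_n\|\le\delta/2$. Given any background $f_0$, choose $\varepsilon_1>0$ with $\varepsilon_1\|T_0f_0\|\le\delta/2$. Then
$$f=\varepsilon_1f_0,\qquad c=c_n+V_n(\xi-Tc_n-T_0f)$$
solve (6), and $c\ge0$. Whatever $f_0$ is, $c$ vanishes outside the compact support $S_0$ of $c_n$. This set contains neither $(1,1)$ nor $(-1,-1)$.

*Step 5: the background and the tails.* Suppose that $r(1)=b(1)>0$. On $Q$,
$$x-d(1)\le b(1)(y-d(1))\le b(1)^2(x-d(1)).$$
Hence $x\le d(1)$, with equality only at $(d(1),d(1))$. By (4), this point is not in $\Gamma(S_0)$. Both coordinates are therefore bounded away from $d(1)$ on the compact set $\Gamma(S_0)$.

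The points $(x,x)$ with $d(-1)<x<d(1)$ are interior to $Q$. We can thus choose a small square $Q_+=[x_+-\sigma,x_+]^2\subset Q$ such that $x_+-\sigma$ exceeds both coordinates of every point of $\Gamma(S_0)$. If $r(0)>0$, choose $Q_-=[x_-,x_-+\sigma]^2$ in the same way at the lower end. At an end where $r\le0$, omit the square and put $x_+=\infty$ or $x_-=-\infty$. Let
$$\Omega=\operatorname{int}Q\cap(x_-,x_+)^2.$$

For $\lambda\in[0,1]$ and $J_j=(1/(j+1),1/j]$, define on $(0,1]^2$
$$\pi_\lambda(u,v)=1-\lambda+\lambda\sum_{j\ge1}j(j+1)I(u\in J_j,\ v\in J_j).$$
This is a mixture of the independence density and an ordinal sum; see Nelsen (2006). It has uniform marginals, is bounded on each vertical line, and gives mass $\lambda t+O(t^2)$ to $(0,t]^2$.

Its integrals with respect to $u$ along lines of slope in $[-b_*,b_*]$ are uniformly bounded. To see this, note that each square $J_j^2$ contributes at most one to the sum. Suppose that the line meets the diagonal at $(u_0,u_0)$ and also meets $J_j^2$. Then
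$$|1/j-u_0|\le C_1/j^2,\qquad C_1=1+(1-b_*)^{-1}.$$
If $4C_1<j<j'$ are two such indices, then $1/j-1/j'\le2C_1/j^2$. This gives $j'\le2j$ and then $j'-j\le4C_1$. So the line meets at most $8C_1+1$ of the squares.

Now put
$$f_0(x,y)=\operatorname{dist}((x,y),\Omega^c)+\pi_{\lambda_U}\!\left(\frac{x_+-x}{\sigma},\frac{x_+-y}{\sigma}\right)+\pi_{\lambda_L}\!\left(\frac{x-x_-}{\sigma},\frac{y-x_-}{\sigma}\right).$$
Here $\lambda_U,\lambda_L$ are the desired values, $\pi_\lambda=0$ outside $(0,1]^2$, and a term is omitted if its square is. The function $f_0$ is a background, so Steps 2 and 4 give a distribution with regression lines $g_s$. Its density is positive on $\Omega$ and zero almost everywhere outside. By Lemma 2.2 the lines are unique, and hence $\beta_{2.1}=\beta_{1.2}=\rho=r$.

Finally, for small $t$ the strip $\{x>x_+-t\}$ misses $\Gamma(S_0)$ and $Q_-$, and the distance term has mass $O(t^2)$ in it. For a constant $C_2>0$, therefore,
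$$P(X>x_+-t)=C_2t+O(t^2),\qquad P(X>x_+-t,\ Y>x_+-t)=C_2\lambda_Ut+O(t^2).$$
The marginals are equal, so the upper tail dependence coefficient is $\lambda_U$. The lower tail is treated in the same way. $\Box$

**Proof of Proposition 2.4.** For any regression line and score,
$$\phi_\tau\,(Y-h_\tau(X))\le0\le(1-\phi_\tau)(Y-h_\tau(X)).$$
Taking expectations and using (1), we obtain
$$\operatorname{ess\,inf}Y\le h_\tau(EX)\le\operatorname{ess\,sup}Y. \tag{9}$$
Let $x^*$ and $y^*$ be the upper endpoints of the marginals. If $\lambda_U>0$, every neighborhood of $(x^*,y^*)$ has positive probability.

Fix $\varepsilon>0$. Since $x^*>EX$, it follows from (9) that some such neighborhood lies strictly above every regression line with slope at most $-\varepsilon$. But the probability strictly above $h_\tau$ is at most $1-\tau$. Thus $\beta_{2.1}(\tau)>-\varepsilon$ for $\tau$ near one. The same holds for $\beta_{1.2}$, so $\rho_\tau>-\varepsilon$ for $\tau$ near one. The second assertion follows by passing to $(-X,-Y)$. $\Box$

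**Proof of Lemma 3.1.** We may assume that $EX=0$. For $u<v$, put
$$\psi=\phi_v-\phi_u,\qquad\Delta=h_v(X)-h_u(X).$$
If $\Delta>0$, then $\phi_u\le I(Y\le h_u(X))\le I(Y<h_v(X))\le\phi_v$. Similarly, $\psi\le0$ if $\Delta<0$. Together with (1), this gives
$$\psi\Delta\ge0,\qquad E\psi=v-u,\qquad E[\psi\Delta]=a(v-u).$$
In particular $a\ge0$, so $\mu$ is nondecreasing.

If $a>wb$, then $\Delta>0$ on $\{|X|\le w\}$, and so $\Psi_w(v)\ge\Psi_w(u)$.

Suppose that $a\le wb$. Then $b>0$, because the lines differ. On $\{|X|>w\}$ we have either $\Delta<0$ or $\Delta>a+wb$. Hence
$$\psi I(|X|>w)\le\frac{\psi\Delta}{a+wb}.$$
Taking expectations and subtracting from $E\psi=v-u$ gives (2). $\Box$

**Proof of Theorem 3.2.** For $t>0$, call $[u,v]\subset(0,1)$ *steep* if
$$\mu(v)-\mu(u)<t\,|\beta_{2.1}(v)-\beta_{2.1}(u)|.$$
Let $E_t$ be the set of levels that are endpoints of arbitrarily short steep intervals. We claim that
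$$|E_t|\le(1+t/w)\,P(|X-EX|\le w)\qquad\text{for }w\ge t. \tag{10}$$

By Vitali's theorem, there are disjoint steep intervals $[u_1,v_1],\dots,[u_k,v_k]$, in increasing order, with total length at least $|E_t|-\varepsilon$. Whenever $h_{v_i}=h_{u_{i+1}}$, replace $v_i$ by $u_{i+1}$. This preserves steepness and increases the total length. For each $i$ we now have either $v_i=u_{i+1}$ or $h_{v_i}\ne h_{u_{i+1}}$. In both cases $\Psi_w(v_i)\le\Psi_w(u_{i+1})$, by Lemma 3.1. Summing (2) gives
$$\frac{w}{w+t}\sum_i(v_i-u_i)\le\Psi_w(v_k)-\Psi_w(u_1)\le P(|X-EX|\le w).$$
Letting $\varepsilon\downarrow0$ proves (10).

*(i)* Suppose that $\mu'(\tau)$ is finite and that the difference quotients of $\beta_{2.1}$ at $\tau$ are unbounded as the increment tends to zero. Then $\tau$ belongs to every $E_t$. Letting $t\downarrow0$ and then $w\downarrow0$ in (10) gives $|\bigcap_tE_t|\le P(X=EX)$. By the theorems of Lebesgue and Stepanov, $\beta_{2.1}$ is differentiable at almost every level outside this intersection.

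*(ii)* By (9), the total increase of $\mu$ is at most $R$. Hence $|\{\mu'>Mw\}|\le R/(Mw)$. A level in the set of (ii) at which $\mu'\le Mw$ belongs to $E_w$. Now apply (10) with $t=w$. $\Box$

**Proof of Theorem 3.3.** Theorem 2.3 shows that (ii) implies (i). Suppose that (ii) fails. By concavity, $\omega(t)/t\to\infty$ as $t\downarrow0$.

Start with $[0,1]$. At stage $k\ge1$, cut all remaining closed pieces into cells of a common length $\delta_k\le1/k$. From the middle of each cell, remove an open interval of length $2^{-k-2}\delta_k$, leaving two equal pieces. Choose the $\delta_k$ so small that
$$\omega(\delta_1)<1,\qquad\tfrac12\omega(2^{-k-4}\delta_k)\ge k\delta_k.$$
The set $Z$ that remains after all stages is closed and has empty interior, and $|Z|\ge3/4$.

Let $Z'$ be the closed set consisting of $Z$ and the midpoints of the removed intervals. Define
$$r(\tau)=\pm\tfrac12\omega(\operatorname{dist}(\tau,Z')),$$
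with the plus sign on the left half of each removed interval and the minus sign on the right half. Then $|r|<1$.

The function $r$ has modulus $\omega$. For two points in the same half, this follows from the subadditivity of $\omega$. For any other two points $\tau,\tau'$, a point of $Z'$ lies between them, so $|r(\tau)|+|r(\tau')|\le\omega(|\tau-\tau'|)$. The function also has two further properties.

(a) Within distance $\delta_k$ of any point of $Z$, it takes a value at least $k\delta_k$ and a value at most $-k\delta_k$.

(b) It does not vanish identically between any two points of $Z$.

Suppose that $r$ is the curve of an integrable pair with unique regression lines. The expected loss is convex in the coefficients and jointly continuous in them and in $\tau$. Its unique minimizer is therefore continuous in $\tau$. By (a), both slopes take both signs arbitrarily near each $\tau\in Z\cap(0,1)$, so both vanish at $\tau$. If both were differentiable there, we would have $|r(\tau')|=O(|\tau'-\tau|)$, contrary to (a). Applying Theorem 3.2(i) to the two regressions gives
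$$3/4\le|Z|\le P(X=EX)+P(Y=EY).$$

By symmetry, assume that $P(Y=EY)\ge3/8$. The interval $(P(Y<EY),P(Y\le EY))$ is then longer than $1/4$, so it contains two points $u<v$ of $Z$. At each of these levels, the regression line of $Y$ on $X$ is horizontal. Its height is the corresponding quantile of $Y$, which is $EY$.

The expected loss of any fixed line is affine in $\tau$. Since $y=EY$ is optimal at $u$ and at $v$, it is optimal throughout $[u,v]$. By uniqueness, $\beta_{2.1}=0$ on $[u,v]$, and so $r=0$ there. This contradicts (b). $\Box$
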